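# A short proof of BIC selection consistency for the sequential naïve Bayes model

Claude

*Autonomous unpublished manuscript*

The sequential naïve Bayes method of Ren, Wang and Wang uses a BIC-type criterion to find the pitch pairs whose transitional probabilities vary with the music genre. We give a short and self-contained proof that this criterion is selection consistent. The proof treats one pitch pair at a time, using Chebyshev's inequality and a two-sided bound for the logarithm. As in the original theorem, the model is fixed and finite, and its transitional probabilities are positive. We also make explicit a condition on score lengths that the original statement leaves tacit. It holds whenever every score has at least three notes, and it is necessary if the theorem is to hold for all positive transitional probabilities.

Keywords and phrases: BIC, Markov chain, Pitch pair, Selection consistency, Sequential naïve Bayes.

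## 1. INTRODUCTION

The way one pitch follows another says much about the genre of a piece of music. To exploit this, Ren, Wang and Wang [7] proposed the sequential naïve Bayes (SNB) model, in which each genre has its own Markov chains for pitches and beats. With 89 pitch states, the model has thousands of parameters per genre. They therefore used a criterion of BIC type [8] to select the pitch pairs that distinguish the genres. Their main result, Theorem 2.1 of [7], is that the selection is correct with probability tending to one.

Related questions have a long history. Anderson and Goodman [1] developed inference from repeated observations of a Markov chain. Consistency of BIC is known for the order of a chain [3], for context trees [4], and for the contexts shared by two sources [5]. Apart from [7], the closest argument known to us is that of García and González-López [6]. They use BIC to decide whether states of one stationary chain share a transition law, by combining a chi-square bound on relative entropy with almost sure deviation bounds. These BIC results concern whole rows of a transition matrix. The SNB criterion pools single entries, so its fitted rows need not sum to one.

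The proof in [7] compares the true model with every overfitted and every underfitted model, and splits each likelihood difference into contributions from individual scores. These contributions are awkward to handle. In the overfitted case they are treated as independent, although they contain the same estimates. In the underfitted case each is asserted to be positive, although a score containing none of the omitted pairs contributes zero. The convergence rate of the estimates is quoted rather than derived. A second proof then transfers the result to a fast thresholding algorithm.

In this work, we reverse that order and start from the identity behind the algorithm, equation (2.6) of [7], which takes one line to derive. It leaves a single statistic for each pitch pair. This statistic is comparable to the weighted sum of squares between the class frequencies, and one comparison settles both kinds of selection error. We need no enumeration of models, no splitting of the likelihood by scores, and no likelihood asymptotics, central limit theorem or ergodic theorem. The criterion and the algorithm are shown to be consistent together, for positive transitional probabilities and under the length condition mentioned above.

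The tools are classical. The orthogonality of centered transition counts appears in [1], and quadratic bounds on relative entropy are standard in work on BIC [4, 6]. Our contribution is the short and complete argument assembled from them.

Section 2 sets up the criterion and states the results, and Section 3 offers some remarks. The consistency proof is in Appendix A. Appendix B, which that proof does not use, shows why the length condition is needed.

## 2. THE METHODOLOGY

### 2.1 Model and notations

Let $\mathcal X$ be a finite set of at least two pitches, and let there be $K\ge2$ classes. We observe $n$ scores. Their labels $Y_1,\dots,Y_n$ are independent, with $P(Y_i=k)=\pi_k>0$. Score $i$ has pitches $X_{i1},\dots,X_{iT_i}$. The lengths $T_i$ may be unequal, unbounded or random, and may depend on $n$.

Given the labels and lengths, the pitch sequences are independent Markov chains. In class $k$, the initial probabilities are $p_{x,k}$ and the transitional probabilities are $\omega_{xy,k}$, for $x,y\in\mathcal X$. These parameters do not change with $n$. The target of selection is the set of class-dependent pairs,
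$$
\mathcal C_0=\{(x,y):\omega_{xy,j}\ne\omega_{xy,k}\text{ for some }j,k\}.
$$

Let $N_{xy,k}$ be the number of transitions from $x$ to $y$ in the scores of class $k$, and put $N_{x,k}=\sum_yN_{xy,k}$. The class-specific and pooled estimates of [7] are
$$
\widehat\omega_{xy,k}=\frac{N_{xy,k}}{N_{x,k}},\qquad
\widetilde\omega_{xy}=\frac{\sum_kN_{xy,k}}{\sum_kN_{x,k}}.
$$
Throughout, a term multiplied by a zero count is taken to be zero.

### 2.2 The BIC criterion

A candidate model $\mathcal C\subset\mathcal X^2$ uses the class-specific estimates on $\mathcal C$ and the pooled estimates elsewhere. Its fitted log-likelihood is
$$
\ell(\mathcal C)=\ell_0+\sum_{(x,y)\in\mathcal C}\sum_kN_{xy,k}\log\widehat\omega_{xy,k}
+\sum_{(x,y)\notin\mathcal C}\sum_kN_{xy,k}\log\widetilde\omega_{xy}.
$$
Here $\ell_0$ collects the terms for labels, initial pitches and beats, none of which depends on $\mathcal C$. The selected model $\widehat{\mathcal C}$ is any minimizer of
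$$
\mathrm{BIC}(\mathcal C)=-2\ell(\mathcal C)/n+(d_0+d|\mathcal C|)\log(n)/n,
$$
where $d_0$ counts the parameters of the empty model. A direct count gives $d=K-1$, while (2.6) of [7] uses $d=K$. We allow any constant $d>0$.

Subtracting the value at the empty model gives
$$
\mathrm{BIC}(\mathcal C)=\mathrm{BIC}(\varnothing)+\sum_{(x,y)\in\mathcal C}\Delta(x,y),
\tag{2.1}
$$
where
$$
\Delta(x,y)=\frac{d\log n-2G_{xy}}{n},\qquad
G_{xy}=\sum_kN_{xy,k}\log\frac{\widehat\omega_{xy,k}}{\widetilde\omega_{xy}}.
$$
The fast algorithm of [7] returns $\widetilde{\mathcal C}=\{(x,y):\Delta(x,y)<0\}$.

### 2.3 Selection consistency

The first condition is that of [7], applied to the full model. We use only its lower bound.

**(C1)** There are constants with $0<\delta_{\min}\le\omega_{xy,k}\le\delta_{\max}<1$ for all $x,y,k$.

The statement in [7] also takes for granted that transitions are observed. If every score had one note, for example, $\widehat{\mathcal C}$ would always be empty. To make this requirement explicit, list the positions at which a transition out of $x$ can start in class $k$:
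$$
\mathcal J_{x,k}=\{(i,t):Y_i=k,\ 1\le t<T_i,\text{ and }t\ge2\text{ if }p_{x,k}=0\}.
$$
Write $L_{x,k}=|\mathcal J_{x,k}|$, and let $\to_p$ denote convergence in probability.

**(C2)** $L_{x,k}/\log n\to_p\infty$ for all $x$ and $k$.

Condition (C2) holds if every $T_i\ge3$. It also holds if every $T_i\ge2$ and the initial probabilities are positive. In both cases $L_{x,k}$ is at least the number of scores in class $k$, which is $n\pi_k+O_p(\sqrt n)$.

The following theorem gives the conclusions of both Theorems 2.1 and 2.2 of [7]. It is proved in Appendix A.

**Theorem 2.1.** *Assume (C1) and (C2). Then $P(\widehat{\mathcal C}=\widetilde{\mathcal C}=\mathcal C_0)\to1$ as $n\to\infty$.*

Condition (C2) does not involve the transitional probabilities. The next result, proved in Appendix B, shows that it holds in every sampling design for which (C1) implies consistency. Hence stating it costs no generality.

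**Proposition 2.2.** *Fix the initial probabilities and, for each $n$, the joint distribution of the labels and lengths. If (C2) fails, then there are transitional probabilities satisfying (C1) for which $P(\widehat{\mathcal C}=\mathcal C_0)$ does not tend to one.*

## 3. CONCLUDING REMARKS

Under (C1) and (C2), the gain $G_{xy}$ is bounded in probability for a class-independent pair, and it outgrows $\log n$ for a class-dependent pair. The BIC penalty lies between these two orders, which explains its consistency. We have kept the pitch space and the number of classes fixed. Letting them grow with $n$ would require bounds that are uniform over the pairs, and we leave this for future study.

## APPENDIX A. PROOF OF THEOREM 2.1

Suppose that $\Delta<0$ on $\mathcal C_0$ and $\Delta>0$ off $\mathcal C_0$. Then $\widetilde{\mathcal C}=\mathcal C_0$, and by (2.1) this set is the unique minimizer of BIC. Since there are finitely many pairs, it suffices to show that $G_{xy}=O_p(1)$ off $\mathcal C_0$ and that $G_{xy}/\log n\to_p\infty$ on $\mathcal C_0$.

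Fix a pair $(x,y)$. Put $a_k=N_{xy,k}$ and $m_k=N_{x,k}$, and drop the subscripts $x,y$ elsewhere.

**The counts.** Condition on the labels and lengths, and read the pitches in order, one score after another. Let $r_{it}$ be the probability that $X_{it}=x$ given the pitches read before it. For $(i,t)\in\mathcal J_k$, this is a transitional probability or a positive initial probability. Hence $r_{it}\ge c$ for a constant $c>0$, by (C1). Almost surely,
$$
\begin{aligned}
a_k-\omega_km_k&=\sum_{(i,t)\in\mathcal J_k}I(X_{it}=x)\{I(X_{i,t+1}=y)-\omega_k\},\\
m_k-\sum_{(i,t)\in\mathcal J_k}r_{it}&=\sum_{(i,t)\in\mathcal J_k}\{I(X_{it}=x)-r_{it}\}.
\end{aligned}
\tag{A.1}
$$
In each sum on the right, every term lies in $[-1,1]$ and has mean zero given the preceding terms. The terms are therefore orthogonal, and each sum has second moment at most $L_k$. By Chebyshev's inequality, each sum exceeds $B\sqrt{L_k}$ in absolute value with probability at most $B^{-2}$. This bound also holds unconditionally, so both sums are $O_p(\sqrt{L_k})$.

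The second line of (A.1) gives $m_k\ge cL_k-O_p(\sqrt{L_k})$, so $P(m_k\ge cL_k/2)\to1$ by (C2). Using (C2) again, together with the first line, we obtain
$$
\frac{m_k}{\log n}\to_p\infty,\qquad
m_k(\widehat\omega_k-\omega_k)^2=\frac{(a_k-\omega_km_k)^2}{m_k}=O_p(1).
\tag{A.2}
$$
In particular $\widehat\omega_k\to_p\omega_k>0$. We may thus work on the event that all $a_k$ are positive, whose probability tends to one.

**The gain.** Let $h(u,v)=u\log(u/v)-u+v$. For $0\le u\le1$ and $0<v\le1$,
$$
(u-v)^2/2\le h(u,v)\le(u-v)^2/v.
\tag{A.3}
$$
The upper bound follows from $\log z\le z-1$. The lower bound holds because $h(\cdot,v)$ and its derivative vanish at $v$, while its second derivative is $1/u\ge1$.

The pooled estimate $\widetilde\omega$ is the mean of the $\widehat\omega_k$ with weights $m_k$. The linear terms of $h$ therefore cancel, and $G=\sum_km_kh(\widehat\omega_k,\widetilde\omega)$. By (A.3),
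$$
Q/2\le G\le Q/\widetilde\omega,\qquad\text{where }Q=\sum_km_k(\widehat\omega_k-\widetilde\omega)^2.
\tag{A.4}
$$

**(Case 1. Class-independent pair)** Suppose that all $\omega_k$ equal $w$. Then $\widetilde\omega\to_pw>0$. A weighted mean minimizes the weighted sum of squares, so (A.4) and (A.2) give
$$
0\le G\le\widetilde\omega^{-1}\sum_km_k(\widehat\omega_k-w)^2=O_p(1).
$$

**(Case 2. Class-dependent pair)** Suppose that $\omega_j\ne\omega_k$. Keep only these two classes in $Q$, and use $u^2+v^2\ge(u-v)^2/2$. Then (A.4) and (A.2) give
$$
\frac{G}{\log n}\ge\frac{\min(m_j,m_k)}{4\log n}\,(\widehat\omega_j-\widehat\omega_k)^2\to_p\infty.
$$
This proves the theorem. ∎

## APPENDIX B. PROOF OF PROPOSITION 2.2

Suppose that (C2) fails. Then there are a pitch $x$, a class (say class 1), and constants $B,\eta>0$ such that $P(L_{x,1}\le B\log n)\ge\eta$ for infinitely many $n$.

Put $w=1/|\mathcal X|$. Choose pitches $y\ne y'$ and a number $0<\varepsilon<w$ with $4B\varepsilon^2/w<d$. Set $\omega_{xy,1}=w+\varepsilon$ and $\omega_{xy',1}=w-\varepsilon$, and let all other transitional probabilities equal $w$. Then (C1) holds and $(x,y)\in\mathcal C_0$. We use the notation of Appendix A for this pair.

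The quantity $V_k=m_k(\widehat\omega_k-\omega_k)^2$ is $O_p(1)$ even without (C2). To see this, condition on the labels and lengths. If $L_k=0$, then $V_k=0$. Otherwise, the second line of (A.1) shows that the event $m_k<cL_k/2$ has probability at most $4/(c^2L_k)$. On this event $V_k\le cL_k/2$, and off it $V_k\le2(a_k-\omega_km_k)^2/(cL_k)$. Hence $E(V_k)\le2/c+2/c$.

Next, expanding $h$ and applying (A.3) gives
$$
\begin{aligned}
G&=\sum_km_k\{h(\widehat\omega_k,w)-h(\widetilde\omega,w)\}\\
&\le\frac1w\sum_km_k(\widehat\omega_k-w)^2
\le\frac2w\Big(\varepsilon^2L_1+\sum_kV_k\Big).
\end{aligned}
$$
By the choice of $\varepsilon$, we have $2G<d\log n$ with probability at least $\eta-o(1)$ along the above sequence of $n$. On this event $\Delta(x,y)>0$, so (2.1) shows that $\widehat{\mathcal C}$ omits $(x,y)$. ∎
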